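# Limits of Amplification: Hidden Hubs versus Planted Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hidden hubs problem of Kannan and Vempala, an $N\times N$ matrix of $\mathcal N(0,\sigma_0^2)$ entries conceals a few rows containing entries of larger variance $\sigma_1^2$. They proved a statistical query lower bound for $\sigma_1^2\le 2\sigma_0^2$, using instances whose special entries form a submatrix. They asked whether the problem is related to planted clique by reductions.

We show that the planted clique conjecture itself forbids a broad class of reductions to these instances. Roughly, a reduction is *local* if it can learn whether a given output row or column is planted by exchanging $O(\log N)$ bits with someone who knows the clique. The positions of the hubs may depend on the whole input graph. Local reductions reach the variance ratio $1+\Theta(1/\ln N)$ and no further. For general entry distributions, they can produce only bounded likelihood ratios. This also excludes the Gaussian submatrix problem with constant mean, dense subgraphs in the log-density regime, and superconstant gaps for densest subgraph. The main tool is a sharp description, under the conjecture, of how efficient tests respond to conditioning on the clique's location.

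## 1 Introduction

There are two common kinds of evidence that structure in a random matrix is hard to find. One rules out a family of algorithms, such as statistical query (SQ) algorithms [FGRVX13]. The other reduces from planted clique, and so covers all efficient algorithms at the price of a conjecture. Reductions have been very successful for submatrix problems [MW15, HWX15, BBH18], but they need the likelihood ratio of a planted entry to be essentially bounded. The universality theorem of [BBH19] assumes a tail bound on this ratio. For dense subgraphs, the known reductions need the two densities to have the same order, which leaves out the log-density regime of [BCCFV10]; see [DMW23].

Hidden hubs [KV16] is a natural test of whether this restriction is necessary, because its algorithms rely on large likelihood ratios. Put $r=\sigma_1^2/\sigma_0^2$. For $r>2$, Kannan and Vempala find $K$ hubs once $K\ge N^{1/r}\operatorname{polylog}N$. For $r\le2$ and $K=N^{1/2-\delta}$, they rule out efficient SQ algorithms. Their fourth open question asks about reductions between this problem and planted clique. We study the direction that would strengthen their lower bound.

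*Q. For which variances can the SQ lower bound be replaced by a reduction from planted clique?*

**Model.** Fix constants $q\in(0,1)$ and $\delta\in(0,1/2)$, and let $k\le n^{1/2-\delta}$. Let $G\sim G(n,q)$, and let $S$ be an independent uniform $k$-subset of $[n]$. For any vertex set $T$, let $G_T$ be $G$ with all edges inside $T$ added. We use the planted clique conjecture for circuits, at every constant density.

**Conjecture PC.** *For all constants $q,\delta,a$, all sufficiently large $n$ and all $k\le n^{1/2-\delta}$, no circuit of size $n^a$ distinguishes $G_S$ from $G$ with advantage $1/2$.*

The target problem has two entry distributions $p_0,p_1$. A *null matrix* is $N\times N$ with independent entries from $p_0$. In a *planted matrix* $A^*$, the entries of a uniformly random $K\times K$ block $P$ come from $p_1$ instead. The rows of $P$ are the hubs. The model of [KV16] also lets each hub have its own special columns. Our target is the submatrix case, which is the one behind their SQ bound. Throughout, $n$, $N$ and $K$ are polynomially related.

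A *reduction* is a polynomial-size circuit $A$, with coins $\omega$, such that $A(G,\omega)$ is within total variation distance $\varepsilon_0$ of a null matrix, and $A(G_S,\omega)$ is within distance $\varepsilon_1$ of a planted matrix. We require only $\varepsilon_0+\varepsilon_1\le1-\Omega(1)$. The second condition means that, under some coupling, $A(G_S,\omega)=A^*$ with probability at least $1-\varepsilon_1$.

A *line* is a row or a column. The *side* of a block is the larger of its two dimensions.

**Definition.** A *local rule* assigns a block $\phi(X,S,\omega)$ to each graph $X$, $k$-set $S$ and coin sequence $\omega$. Membership of each line in the block must be decided by an interactive protocol of $O(\log n)$ bits between two players who both know $\omega$. The first player holds $X$ and is a polynomial-size circuit. The second holds $S$ and is computationally unbounded.

The rule has *size $M$* if $\mathsf E[\operatorname{side}(\phi(G,S,\omega))^2]\le M^2$. This holds, for example, if the side never exceeds $M$.

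A reduction is *local* if there are a local rule of size $O(K)$ and a coupling such that, with probability at least $1-\varepsilon_1$,
$$A(G_S,\omega)=A^*\quad\text{and}\quad P\subseteq\phi(G_S,S,\omega).$$

The definition places no restriction on how the entries of $A$ are computed. It includes the following cases.

- The planted block is a function of $S$ and $\omega$, so the second player answers alone. The submatrix and dense subgraph reductions cited above place their blocks this way.
- Such a reduction then reorders lines, or discards non-planted ones, in a way that depends on the input graph.
- Each line is a gadget on $O(1)$ vertices, and both the vertices and the gadget are chosen after reading the graph. Graph products restricted to cliques are an example. Here it is enough to bound the size on planted inputs (Section 4).

**Main results.** For Gaussian entries we determine exactly when a local reduction exists. The reduction may choose $q$, $\delta$, $n$ and $k$.

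**Theorem 1.1.** *Assume PC. Let $p_0=\mathcal N(0,\sigma_0^2)$, $p_1=\mathcal N(\mu,\sigma_1^2)$ and $N^{\Omega(1)}\le K\le N^{1/2-\Omega(1)}$. A local reduction from planted clique exists:*

1. *for fixed $p_1\ne p_0$, if and only if $\sigma_1<\sigma_0$;*
2. *for $\mu=0$ and $r=r(N)\ge1$, if and only if $r=1+O(1/\ln N)$;*
3. *for $\sigma_1=\sigma_0$ and $\mu=\mu(N)$, if and only if $|\mu|=O(\sigma_0/\sqrt{\ln N})$;*
4. *for $\mu=0$ and fixed $r>1$, when an adversary may alter $\beta K$ planted entries of each hub, if and only if $\beta=\Omega(1)$.*

Thus the SQ bound of [KV16] cannot be recovered by a local reduction at any fixed $r>1$. Part 3 shows that the $\sqrt{\ln N}$ loss in Gaussian reductions [MW15, BBH18] is necessary for this class, in this range of $K$. The "if" directions use known techniques. The "only if" directions are new, and come from an inequality for arbitrary distributions, which may depend on $N$.

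**Theorem 1.2.** *Assume PC. If there is a local reduction to $(p_0,p_1)$, then there is a constant $C$ such that every efficiently decidable set $B$ satisfies, for large $N$,*
$$p_1(B)\le C\left(p_0(B)+\frac{\ln N}{K}\right).$$
*In particular, fixed distributions on $\mathbb R$ must satisfy $p_1\le Cp_0$.*

For Bernoulli entries with planted degree $\omega(\ln N)$, the ratio of the two densities must therefore be bounded.

The next result applies to every reduction, local or not. It says that local access to the clique cannot even approximate the planted block.

**Theorem 1.3.** *Assume PC. Fix $r>1$ and $\epsilon>0$. Take any reduction to the Gaussian problem with $\mu=0$, and any coupling under which $A(G_S,\omega)=A^*$ with probability at least $1-\varepsilon_1$. Let $\phi$ be a local rule of size $M$, where $n^{\Omega(1)}\le M\le N$. The probability that $\phi(G_S,S,\omega)$ contains at least*
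$$M^{\frac12+\frac1{2r}+\epsilon}$$
*rows of $P$, and at least that many columns of $P$, is at most $\varepsilon_0+\varepsilon_1+o(1)$. The same bound holds for the best of polynomially many local rules whose sides never exceed $M$.*

With $M=K$ and vanishing errors, a local rule captures only a polynomially small fraction of the planted entries, with high probability. For rules of side at most $K$, this remains true given $O(\log n)$ bits of arbitrary advice about the graph and the clique together.

The published limitations on such reductions that we know of are of a different kind. Section 5.3 of [BBH19] concerns entrywise maps. Appendix A of [LBP24] excludes an efficient reduction from a hard problem to an easy one. Here the map may be any polynomial-size circuit, and both problems are believed to be hard.

**Techniques.** We compare the planted pair $(G_S,S)$ with the *decoy* pair $(G,S)$, in which $S$ has nothing to do with the graph. A local rule can be run on either pair. We show that the block selected for the decoy contains, in expectation, a constant fraction of the number of large entries in the true block. A null matrix has no unusually dense block, so the true block cannot be very dense either.

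For this comparison we need to understand an efficient test conditioned on an arbitrary event about $S$ of inverse polynomial probability. Theorem 2.1 shows that the test behaves as if only a bounded number of vertices had been planted.

The closest earlier work is that of Nagda and Raghavendra [NR25]. They show, under the planted clique conjecture, that efficient tests have no more advantage than low-degree polynomials. We use their idea of subtracting the low-degree part of a test and then resampling vertices. They also treat perturbed planted distributions, but only after a further noise step, which would destroy the conditioning we need. We avoid that step by evaluating the test on two graphs with the same clique. This gives an approximation for almost every individual $S$.

The two graphs come from graph cloning [BBH18, BBH19], and multiple samples are used in a related way in [BBHLS21]. Lemma 2.3 adapts the embedding argument of Hirahara and Shimizu [HS23, HS24]. The separation of heavy vertices in Section 2.3 is in the spirit of [U07, GLMWZ16].

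The barrier has limits. It does not cover hybrid arguments, and it does not suggest that hidden hubs is easy. Three questions remain open. (1) How much communication can be excluded? With $O(\log^2n)$ bits the second player can effectively reveal the clique, so that amount would cover every efficiently computable rule. (2) Is there a nonlocal reduction for some fixed $r>1$? (3) Is there a reduction from hidden hubs to planted clique?

**Conventions.** A function is *efficient* if it takes values in $[0,n^{O(1)}]$ and has a polynomial-size circuit. Circuits may toss biased coins and sample uniformly from finite sets; this does not change Conjecture PC. All estimates are for large $n$, uniformly over circuits of a given polynomial size. Real entries are rounded down to a growing number of bits, and distributions are compared after rounding, as in [MW15]. We write $\rho=k/n$, so $\Pr[T\subseteq S]\le\rho^{|T|}$. Sections 2–4 assume PC.

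## 2 Conditioning on the clique

**Theorem 2.1.** *Fix an integer $\ell\ge0$ and a constant $\gamma>0$. Let $\mathcal E$ be any family of $k$-sets with $\Pr[S\in\mathcal E]\ge n^{\delta}\rho^{\ell+1}$. There is a random set $Z$ of at most $\ell$ vertices, independent of $G$, such that every deterministic efficient $f$ satisfies*
$$\Big|\mathsf E[f(G_S)\mid S\in\mathcal E]-\mathsf Ef(G_Z)\Big|\le n^{-c}\,\mathsf Ef(G)+n^{-\gamma},$$
*where $c=c(\delta,\ell)>0$. If $\mathcal E=\{S:S\cap Q=T\}$ with $|Q|\le\ell$, then $Z=T$.*

We always have $\mathsf Ef(G_Z)\le q^{-\binom\ell2}\mathsf Ef(G)$. So, up to the additive error, conditioning raises the mean of $f$ by a factor of at most $q^{-\binom\ell2}+o(1)$. This factor is attained when $\mathcal E$ says that $[\ell]\subseteq S$ and $f$ tests whether $[\ell]$ is a clique.

Taking $\ell=0$ and no conditioning gives, for efficient $f$ with values in $\{0,1\}$,
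$$\mathsf Ef(G_S)\le\mathsf Ef(G)+o(1).\tag{1}$$

Call $F(X,S)=\sum_\tau f_\tau(X)\,\mathbf 1[S\in\mathcal E_\tau]$ a *local statistic* if, for a constant $a$, it has at most $n^a$ terms, and each $f_\tau$ is deterministic, efficient and at most $n^a$. The families $\mathcal E_\tau$ are arbitrary. A product of a bounded number of local statistics is again a local statistic.

**Corollary 2.2.** *Every local statistic satisfies $\mathsf EF(G_S,S)\le C\,\mathsf EF(G,S)+1$, where $C$ depends only on $q$ and $a$.*

**Proof.** Terms with $\Pr[S\in\mathcal E_\tau]<n^{-2a-1}$ contribute at most $1/n$ in total. Put $\ell=\lceil4a+1\rceil$, so that $n^\delta\rho^{\ell+1}\le n^{-2a-1}$. Apply Theorem 2.1 with $\gamma=a+1$ to each remaining term, and take $C=2q^{-\binom\ell2}$. ∎

We now prove Theorem 2.1. Since $\gamma$ is arbitrary, we may rescale efficient functions to take values in $[0,1]$.

### 2.1 Rare events stay rare

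**Lemma 2.3.** *For every efficient, possibly randomized, $\Phi$ and every constant $\gamma$,*
$$\mathsf E\Phi(G_S)\le100\,\mathsf E\Phi(G)+n^{-\gamma}.$$
*The same inequality holds between $\Phi(G_S,G'_S)$ and $\Phi(G,G')$, where $G'$ is an independent copy of $G$.*

**Proof.** Suppose that $\alpha=\mathsf E\Phi(G_S)$ violates the inequality for infinitely many $n$. Put $m=\lfloor n^{1-\delta}\rfloor$, so that $k\le m^{1/2-\delta/2}$.

Given a graph $Y$ on $m$ vertices, place it in $[n]$ by a uniformly random injection. Fill the remaining pairs independently with density $q$. Let $\psi(Y)$ be the expected value of $\Phi$ on the result. It depends only on the isomorphism type of $Y$. A null $Y$ produces $G$, and a $Y$ with a planted $k$-clique produces $G_S$.

Call $Y$ *bad* if $\psi(Y)<\alpha/4$. Let $b$ be the probability that a planted $Y$ is bad, and suppose $b\ge1/10$. Given $(G_S,S)$, the image of the injection is a uniform $m$-set containing $S$. Let $w$ be the fraction of these sets that induce a bad graph.

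Choose random disjoint $(m-k)$-sets $V_1,\dots,V_J$ outside $S$, where $J=\lfloor n/m\rfloor$. Given $S$ and the $V_j$, the events that $S\cup V_j$ induces a bad graph are independent, each with probability $b$. Given $(G_S,S)$, the expected number of these events is $Jw$. Jensen's inequality gives
$$\mathsf Ee^{-Jw}\le(1-b+b/e)^J\le e^{-0.6bJ}.$$
Hence $\Pr[w<b/2]\le e^{-0.1bJ}$, and
$$\frac{b\alpha}4\ge\mathsf E\big[\psi(Y)\mathbf 1[Y\text{ bad}]\big]=\mathsf E[\Phi(G_S)\,w]\ge\frac b2\left(\alpha-e^{-0.1bJ}\right).$$
This is impossible, because $\alpha\ge n^{-\gamma}$ and $J\ge\lfloor n^\delta\rfloor$.

So a planted $Y$ has $\psi(Y)\ge\alpha/4$ with probability at least $0.9$. By Markov's inequality, a null $Y$ has $\psi(Y)\ge\alpha/8$ with probability at most $0.08$. Polynomially many trials estimate $\psi(Y)$ to within $\alpha/20$ with high probability. This contradicts PC.

For pairs, start from a graph of density $q^2$. Replace each edge by $(1,1)$. Replace each non-edge by two independent Bernoulli$(q)$ bits conditioned on not being $(1,1)$. This *cloning* map produces $(G,G')$ from a null graph and $(G_S,G'_S)$ from a planted one. Now apply the first part at density $q^2$. ∎

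### 2.2 High-degree terms are small

For a set $H$ of vertex pairs, let $V(H)$ be the set of vertices they cover, and put
$$h_H(X)=\prod_{e\in H}(X_e/q-1).$$
These functions form an orthogonal basis under $G(n,q)$. Norms and inner products below refer to that measure. The density of $G_T$ is $\sum_{V(H)\subseteq T}h_H$, so
$$\mathsf Ef(G_T)=\sum_{V(H)\subseteq T}\langle f,h_H\rangle.\tag{2}$$
Let $f^>$ be the projection of $f$ onto the span of the $h_H$ with $|V(H)|>d$. For a fixed set $T$ of any size, define
$$\Delta(T)=\mathsf Ef^>(G_T)=\mathsf Ef(G_T)-\sum_{V(H)\subseteq T,\ |V(H)|\le d}\langle f,h_H\rangle.\tag{3}$$

**Lemma 2.4.** *Let $f$ be deterministic and efficient, with values in $[0,1]$. For constants $\gamma$ and $d\ge2(\gamma+2)/\delta$, we have $\mathsf E\Delta(S)^2\le n^{-\gamma}$.*

**Proof.** Put $\kappa=\lfloor n^{\delta/2}\rfloor$. Let $U$ contain each vertex independently with probability $1/\kappa$. Obtain $X^U$ from a graph $X$ by keeping the pairs inside $U$ and resampling all other pairs with density $q$. Using the same $U$ but independent resampling for the two graphs, define
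$$\Psi(X,X')=\mathsf E\big[f^>(X^U)\,f^>(X'^{\,U})\big].$$
If $f^>=\sum_Hc_Hh_H$, then
$$\Psi(X,X')=\sum_{H,H'}\kappa^{-|V(H)\cup V(H')|}\,c_Hc_{H'}\,h_H(X)h_{H'}(X').$$
By orthogonality, $\mathsf E|\Psi(G,G')|\le\kappa^{-d}\|f^>\|_2^2\le\kappa^{-d}$.

Now let $S^*$ be a uniform set of size $\kappa k\le n^{1/2-\delta/2}$. Given $S^*$ and $U$, the resampled versions of $G_{S^*}$ and $G'_{S^*}$ are independent copies of $G_{S^*\cap U}$. The most likely size of $S^*\cap U$ is $k$, so this size has probability at least $1/n$. Therefore
$$\mathsf E\Psi(G_{S^*},G'_{S^*})=\mathsf E\Delta(S^*\cap U)^2\ge\frac1n\,\mathsf E\Delta(S)^2.$$

The difference $f-f^>$ has polynomially many coefficients, which we hardwire to exponentially small error. So $f^>$ is polynomially bounded and can be evaluated by a polynomial-size circuit. Sampling then gives an efficient estimate of $|\Psi|$ with expected absolute error at most $n^{-\gamma-2}$ on every input. Apply Lemma 2.3 to this estimate, with clique size $\kappa k$. We get
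$$\frac1n\,\mathsf E\Delta(S)^2\le100\,\kappa^{-d}+O(n^{-\gamma-2})=O(n^{-\gamma-2}).\qquad∎$$

### 2.3 Few vertices are heavy

Write $\pi(T)=\Pr[T\subseteq S\mid S\in\mathcal E]$, and $\pi(i)=\pi(\{i\})$.

**Lemma 2.5.** *If $\Pr[S\in\mathcal E]\ge n^{-a}$ for a constant $a$, then $\sum_{|T|=j}\pi(T)^{2-\delta}=O(1)$ for every fixed $j$.*

**Proof.** First take $j=1$. Let $Q$ consist of the $\lfloor\sqrt n\rfloor$ vertices with the largest $\pi(i)$. Without conditioning, $\Pr[|S\cap Q|\ge s]\le(|Q|\rho)^s\le n^{-\delta s}$. Thus
$$\sum_{i\in Q}\pi(i)\le\sum_{s\ge1}\min(1,n^{a-\delta s})=O(1).$$
It follows that $\pi(i)=O(n^{-1/2})$ outside $Q$. Since $\sum_i\pi(i)=k$, the vertices outside $Q$ contribute $O(kn^{-(1-\delta)/2})=o(1)$.

For the induction step,
$$\sum_{|T|=j+1}\pi(T)^{2-\delta}\le\sum_{|T|=j}\pi(T)^{2-\delta}\sum_{i\notin T}\Pr[i\in S\mid S\in\mathcal E,\ T\subseteq S]^{2-\delta}.$$
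If $\pi(T)\ge n^{-j-1}$, the inner sum is $O(1)$ by the first case, with $a+j+1$ in place of $a$. The other sets $T$ contribute at most $n^j\cdot n^{-j-1}\cdot n=1$. ∎

**Proof of Theorem 2.1.** Put $\eta=\delta/(4\ell+8)$ and $W=\{i:\pi(i)\ge n^{-\eta}\}$. Since $\Pr[S\in\mathcal E]\ge n^{-\ell-1}$, Lemma 2.5 gives $|W|=O(n^{2\eta})$.

Draw $S'$ uniformly from $\mathcal E$. Set $Z=S'\cap W$ if this set has at most $\ell$ elements, and $Z=\emptyset$ otherwise. The second case has probability at most
$$\frac{(|W|\rho)^{\ell+1}}{n^\delta\rho^{\ell+1}}\le n^{-\eta}.\tag{4}$$
If $\mathcal E=\{S\cap Q=T\}$ with $|Q|\le\ell$, then $\pi(i)=1$ on $T$ and $\pi(i)\le k/(n-\ell)$ elsewhere. In that case $Z=W=T$, as claimed.

Let $z(T)=\pi(T)-\Pr[T\subseteq Z]$. Clearly $0\le z(T)\le\pi(T)$. Also $z(T)\le n^{-\eta}$, by the definition of $W$ when $T\not\subseteq W$, and by (4) when $T\subseteq W$. For any constant $d$, Lemma 2.5 now gives
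$$\sum_{|T|\le d}z(T)^2\le n^{-\eta\delta}\sum_{|T|\le d}\pi(T)^{2-\delta}=O(n^{-\eta\delta}).$$
Put $c=\eta\delta/4$. The polynomial $R=\sum_{|V(H)|\le d}z(V(H))\,h_H$ then has $\|R\|_2=O(n^{-2c})$.

Take $d\ge\ell$. Averaging (3) over $S'$ and (2) over $Z$ gives
$$\mathsf E[f(G_S)\mid S\in\mathcal E]-\mathsf Ef(G_Z)=\langle f,R\rangle+\mathsf E\Delta(S').$$
The last term has absolute value at most $(n^{\ell+1}\mathsf E\Delta(S)^2)^{1/2}$. By Lemma 2.4, this is at most $n^{-\gamma}/2$ when $d$ is a large enough constant.

For the other term we use hypercontractivity [O14, Chapter 10]. It states that a polynomial $R$ of bounded degree in independent Bernoulli$(q)$ variables satisfies $\|R\|_s=O(\|R\|_2)$ for each fixed $s\ge2$. Splitting according to whether $|R|\le n^{-c}$,
$$|\langle f,R\rangle|\le n^{-c}\,\mathsf Ef(G)+n^{c(s-1)}\|R\|_s^s\le n^{-c}\,\mathsf Ef(G)+O(n^{-cs}).$$
Choose $s>\max(2,\gamma/c)$. ∎

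## 3 Unbounded likelihood ratios

The following theorem makes no assumption about the distribution of the output.

**Theorem 3.1.** *Let $D(X,\omega)$ be an efficiently computable $N\times N$ matrix of zeros and ones. Let $1\le M\le N$ and $\theta,\lambda\ge1$. Suppose that, with probability at least $1-\varepsilon$, every $M\times M$ block of $D(G,\omega)$ has at most $\theta$ ones.*

1. *For a local rule $\phi$ of size $O(M)$,*
$$\Pr\big[D(G_S,\omega)\text{ has at least }\lambda\theta\text{ ones in }\phi(G_S,S,\omega)\big]\le\varepsilon+O(\lambda^{-1/2})+o(1).$$
*The implied constant does not depend on $D$.*
2. *Suppose $\lambda\ge n^{\Omega(1)}$. For polynomially many local rules whose sides never exceed $M$, the probability that any of them captures $\lambda\theta$ ones is at most $\varepsilon+o(1)$.*

In particular, a reduction whose dense block is given by a local rule cannot establish a superconstant gap for densest subgraph. By comparison, hardness for every constant gap does follow from planted clique [AAMMW11].

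**Proof.** Fix $\omega$, and let $F(X,S)$ count the ones of $D(X,\omega)$ in $\phi(X,S,\omega)$. The pairs $(X,S)$ that produce a given transcript form a product set, and a polynomial-size circuit recognizes its first factor. Sum over the cells of $D$, and over the accepting transcripts for each cell's row and column. This shows that $F$ is a local statistic.

Its decoy average
$$\overline F(X)=\sum_\tau f_\tau(X)\Pr[S\in\mathcal E_\tau]$$
is efficient, because the probabilities can be hardwired.

*Part 1.* On the event in the hypothesis, a block of side $s$ has at most $\theta(1+s^2/M^2)$ ones. To see this, enlarge it to a square of side $\max(s,M)$ and average over the $M\times M$ sub-blocks. The size bound and Markov's inequality then give
$$\Pr\big[\overline F(G)>\sqrt\lambda\,\theta\big]\le\varepsilon+O(\lambda^{-1/2}),$$
where the probability includes $\omega$. By (1), applied for each $\omega$, the same bound holds for $G_S$ up to $o(1)$.

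The function $F'=F\cdot\mathbf 1[\overline F\le\sqrt\lambda\,\theta]$ is also a local statistic, and $\mathsf EF'(G,S)\le\sqrt\lambda\,\theta$. By Corollary 2.2, $\mathsf EF'(G_S,S)=O(\sqrt\lambda\,\theta)$. Hence $\Pr[F'(G_S,S)\ge\lambda\theta]=O(\lambda^{-1/2})$, which proves part 1.

*Part 2.* Let $F_1,\dots,F_m$ be the counts for the given rules. Choose a constant $j$ with $\lambda^j\ge nm$. Let $\chi(X)$ indicate that the decoy average of $F_i^j$ is at most $\theta^j$ for every $i$. This is an efficient test, and $\chi(G)=1$ on the event in the hypothesis. By (1), $\chi(G_S)=1$ with probability at least $1-\varepsilon-o(1)$.

Corollary 2.2 bounds the planted mean of each $\chi F_i^j$ by $O(\theta^j)$. So the probability that $\chi(G_S)=1$ and some $F_i(G_S,S)\ge\lambda\theta$ is $O(m/\lambda^j)=o(1)$. ∎

### 3.1 Null blocks are sparse

Given a reduction $A$ and an efficiently decidable set $B$, put $D_{ij}=\mathbf 1[A_{ij}\in B]$.

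**Lemma 3.2.** *The hypothesis of Theorem 3.1 holds with $\varepsilon=\varepsilon_0+o(1)$ and*
$$\theta=6M^2p_0(B)+6M\ln N.$$

**Proof.** A binomial variable with mean at most $\theta/6$ exceeds $\theta$ with probability at most $2^{-\theta}$. A null matrix has at most $N^{2M}$ blocks of size $M\times M$, and $N^{2M}2^{-\theta}=o(1)$. ∎

### 3.2 Planted blocks are dense

**Proof of Theorem 1.2.** Take $M=K$, and suppose that $p_1(B)\ge12\lambda\,(p_0(B)+\ln N/K)$ with $\lambda\ge1$. By the Chernoff bound, with probability $1-o(1)$ the block $P$ of $A^*$ has at least $K^2p_1(B)/2\ge\lambda\theta$ entries in $B$. Locality and Theorem 3.1 give
$$1-\varepsilon_1-o(1)\le\varepsilon_0+O(\lambda^{-1/2})+o(1).$$
So $\lambda$ is bounded by a constant that does not depend on $B$.

For fixed distributions, let $B$ be a fixed finite union of half-open intervals with dyadic endpoints, and let $N\to\infty$. We get $p_1(B)\le Cp_0(B)$. Such sets approximate every Borel set in the measure $p_0+p_1$, so $p_1\le Cp_0$. ∎

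**Proof of Theorem 1.1, "only if".** Normalize $\sigma_0=1$. For distinct Gaussians, $p_1/p_0$ is bounded exactly when $\sigma_1<\sigma_0$. This proves part 1.

For parts 2 and 3, take $B=[t,\infty)$ with $t=\lfloor\sqrt{\ln K}\rfloor$, and assume $\mu\ge0$ by symmetry. Then $p_0(B)=K^{-1/2+o(1)}\ge\ln N/K$, so Theorem 1.2 gives $p_1(B)/p_0(B)=O(1)$. This ratio increases with $r$ in part 2 and with $\mu$ in part 3. It is at least the likelihood ratio at $t$, which is
$$r^{-1/2}e^{(1-1/r)t^2/2}\ge2^{-1/2}e^{(r-1)t^2/4}\quad\text{for }1\le r\le2$$
in part 2, and
$$e^{\mu t-\mu^2/2}\ge e^{\mu t/2}\quad\text{for }0\le\mu\le t$$
in part 3. Hence $r-1=O(t^{-2})$ and $\mu=O(t^{-1})$, respectively.

For part 4, suppose $\beta\to0$ along a subsequence. The adversary then changes $o(K^2)$ entries. For any fixed $B=[t,\infty)$, the planted block still has $K^2p_1(B)/2$ entries in $B$ with high probability. The proof of Theorem 1.2 therefore bounds $p_1(B)/p_0(B)$ uniformly in $t$. This is false for $r>1$. ∎

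**Proof of Theorem 1.3.** Normalize $\sigma_0=1$, and take $B=[t,\infty)$ with $t=\lceil\sqrt{2\ln M}\rceil$. Then $p_0(B)\le1/M$ and $p_1(B)=M^{-1/r-o(1)}$. Lemma 3.2 gives $\theta=O(M\ln N)$.

Let $K_1=\lceil M^{1/2+1/(2r)+\epsilon}\rceil$. We may assume $K_1\le K$. The probability that some $K_1\times K_1$ sub-block of $P$ has fewer than $K_1^2p_1(B)/2$ entries in $B$ is at most
$$N^{2K_1}\exp\big(-K_1^2p_1(B)/8\big).$$
This is $o(1)$, since $K_1p_1(B)\ge M^{\epsilon-o(1)}$.

So, outside an event of probability $\varepsilon_1+o(1)$, any block containing $K_1$ rows and $K_1$ columns of $P$ has at least $M^{1+2\epsilon-o(1)}\ge M^\epsilon\theta$ ones. Apply the two parts of Theorem 3.1 with $\lambda=M^\epsilon$. ∎

## 4 Gadgets chosen from the input

Fix a constant $t$. In a *gadget rule*, a polynomial-size circuit reads $(X,\omega)$. For each line $u$, it outputs a set $Q_u$ of at most $t$ vertices and a family $\mathcal F_u$ of subsets of $Q_u$. The line is selected if $S\cap Q_u\in\mathcal F_u$.

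Such a rule is local: the first player sends $Q_u$, and the second returns $S\cap Q_u$. However, size was defined on decoy pairs, where a reduction has no reason to behave well. For gadgets, it suffices to control the planted pairs.

**Theorem 4.1.** *Suppose a gadget rule satisfies $\mathsf E[\operatorname{side}(\phi(G_S,S,\omega))^2]\le M^2$, where $M\ge1$. Then it agrees on planted pairs with a local rule of size $O(M)$.*

**Proof.** Delete from each $\mathcal F_u$ the sets that are not cliques of $X$, and those with more than $k$ vertices. This changes nothing on planted pairs. We bound the size of the resulting rule.

Fix $\omega$. For $|I|\le t$, let $x_I(X,S)$ count the selected lines $u$ with $I\subseteq S\cap Q_u$. Thus $x_\emptyset$ is the total number of selected lines. Define
$$y_I(X)=\sum_u\ \sum_{T\in\mathcal F_u,\ T\supseteq I}\rho^{|T\setminus I|},\qquad Y=\mathsf E\sum_I\rho^{|I|}y_I(G)^2.$$
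Grouping pairs of sets $T,T'$ by their intersection $I$ gives
$$\mathsf Ex_\emptyset(G,S)^2\le\mathsf E\sum_{u,u'}\ \sum_{T\in\mathcal F_u,\ T'\in\mathcal F_{u'}}\rho^{|T\cup T'|}\le Y.\tag{5}$$

It remains to bound $Y$. Write
$$\sum_Ix_Iy_I=\sum_{Q,T}f_{Q,T}(X)\,\mathbf 1[S\cap Q=T],\qquad f_{Q,T}=\big|\{u:Q_u=Q,\ T\in\mathcal F_u\}\big|\sum_{I\subseteq T}y_I.$$
Each $f_{Q,T}$ is efficient and vanishes unless $T$ is a clique, so $\mathsf Ef_{Q,T}(G_T)\ge\mathsf Ef_{Q,T}(G)$. For the nonzero terms, $\Pr[S\cap Q=T]=\Theta(\rho^{|T|})$. Also,
$$\sum_{Q,T}\rho^{|T|}f_{Q,T}=\sum_I\rho^{|I|}y_I^2.$$
Theorem 2.1, with $\ell=t$ and $Z=T$, therefore gives a constant $c_1>0$ such that
$$\mathsf E\sum_Ix_I(G_S,S)\,y_I(G_S)\ge c_1Y-1.$$
In the other direction, Corollary 2.2 gives
$$\mathsf E\sum_{I\subseteq S}y_I(G_S)^2\le CY+1.$$

Finally, $x_I=0$ unless $I\subseteq S$, and $\sum_Ix_I^2\le2^tx_\emptyset^2$. By Cauchy–Schwarz,
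$$c_1Y-1\le\Big(2^t\,(CY+1)\,\mathsf Ex_\emptyset(G_S,S)^2\Big)^{1/2}.$$
Hence $Y=O\big(1+\mathsf Ex_\emptyset(G_S,S)^2\big)$. Average over $\omega$ and use (5). Since $x_\emptyset$ lies between the side and twice the side, the theorem follows. ∎

## 5 Bounded ratios and matching reductions

The following construction combines the cloning, diagonal planting and rejection sampling ideas of [MW15, BBH18, BBH19]. We include it to show that Theorem 1.1 is tight.

**Proposition 5.1.** *Suppose $p_1\le Cp_0$ for a constant $C\ge1$. Put $q_1=1/(2C)$ and $p_2=(p_0-q_1p_1)/(1-q_1)$, and suppose that $p_1$ and $p_2$ can be sampled efficiently. For $K\le N^{1/2-\Omega(1)}$, there is a local reduction from planted clique at density $q_1^2$, with $\varepsilon_0+\varepsilon_1=o(1)$.*

**Proof.** Take $n=\lfloor N/\ln N\rfloor$ and $k=K$. Clone the input into two graphs of density $q_1$, as in Lemma 2.3. Use them as the upper and lower triangles of an $n\times n$ matrix, and put ones on the diagonal. Place the rows and columns in $[N]$ by two independent random injections. Fill all other cells with Bernoulli$(q_1)$ bits.

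On a null input, the result is an independent Bernoulli$(q_1)$ matrix in which a uniformly random matching $\mathcal M$ of $n$ cells has been set to one. Let $\mathcal M'$ be an independent copy of $\mathcal M$. The $\chi^2$ divergence from the independent matrix satisfies
$$1+\chi^2=\mathsf E\,q_1^{-|\mathcal M\cap\mathcal M'|}\le\sum_j\binom nj\left(\frac{n}{q_1(N-n)^2}\right)^j=1+o(1).$$

On a planted input, the images of $S$ form a uniformly random $K\times K$ block of ones. Given this block, the other $n-k$ diagonal cells form a uniform matching in the remaining rows and columns. The same bound applies to them.

Now replace each one by a sample from $p_1$, and each zero by a sample from $p_2$. A Bernoulli$(q_1)$ bit becomes a sample from $p_0$. The planted block is a function of $S$ and the coins, so the reduction is local. ∎

**Proof of Theorem 1.1, "if".** Normalize $\sigma_0=1$. In each case below, rejection sampling from $p_0$ produces $p_1$ and $p_2$. Part 1 follows directly from Proposition 5.1.

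For parts 2 and 3, condition $p_1$ on $|x|\le10\sqrt{\ln N}$. This changes the planted matrix by $o(1)$ in total variation, and it makes the likelihood ratio bounded.

For part 4, choose a constant $t$ with $p_1(|x|>t)\le\min(\beta,1)/2$. Let the adversary replace every planted entry outside $[-t,t]$ by a sample from $p_1$ conditioned on that interval. With high probability, this alters at most $\beta K$ entries of each hub. The planted entries are then independent and have a bounded likelihood ratio, so Proposition 5.1 applies. ∎
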